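# Negative Parameters and Strong Convergence of Unanchored Yosida Approximation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which signs of the parameters allow the plain inertial Yosida iteration, with no anchor, viscosity or correction term, to converge strongly in real Hilbert spaces. With nonnegative step sizes and explicit inertial parameters of alternating sign, the whole sequence converges strongly for every consistent split monotone variational inclusion problem. The operator norm is not needed, and the combined Yosida residual at the evaluation points is $O(1/n)$. For a single solvable inclusion whose Yosida approximations have Hölder continuous derivatives, even the inertia can be removed: one fixed, very slow schedule of positive and negative steps converges strongly, with the Yosida parameter varying in an arbitrarily short interval. Conversely, we construct a split feasibility problem on which nonnegative inertia fails for all real step sizes and all Yosida parameters, from an open dense set of starting points. A related example shows that the method without inertia needs both the negative steps and the variation of the Yosida parameter.

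## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Moudafi [2] and Byrne et al. [3] replaced the two sets by zero sets of monotone operators. This leads to the split monotone variational inclusion problem (in short, $\mathrm{S_pMVIP}$):

$$\text{Find } x^*\in H_1 \text{ such that } 0\in M_1(x^*) \text{ and } 0\in M_2(Ax^*). \tag{1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $M_1,M_2$ are maximal monotone. Usually $M_i=V_i+G_i$ is the sum of a single-valued and a set-valued mapping. We denote the solution set by $\Delta$. When $M_2=0$, we speak of a *single inclusion* and write $M=M_1$.

Dilshad et al. [4] approached (1) through the Yosida approximations $J^M_\lambda=(I-R^M_\lambda)/\lambda$, where $R^M_\lambda=(I+\lambda M)^{-1}$. Their basic iteration is

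$$u_n=x_n-\gamma_nJ^{M_1}_{\lambda_1}(x_n),\qquad x_{n+1}=u_n-\mu_nA^*J^{M_2}_{\lambda_2}(Au_n), \tag{2}$$

with step sizes chosen without knowledge of $\|A\|$. To obtain strong convergence, they add a term that pulls the iterates toward the origin. Their Corollaries 9 and 10 assert that this term can be dropped. That assertion is false (see Theorem 10), but it raises a basic question: can the choice of scalar parameters alone produce strong convergence?

We study this question for the iteration

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-\gamma_nF_{\lambda_n}(w_n),\qquad x_{-1}=x_0, \tag{3}$$

where

$$F_\lambda=J^{M_1}_\lambda+A^*J^{M_2}_\lambda A.$$

It contains the relaxed proximal point method and the inertial method of Alvarez and Attouch [5].

The known evidence is negative. Genel and Lindenstrauss [6], Baillon [7], Güler [8] and Hundal [9] showed that averaged iterations, gradient flows, proximal iterations and alternating projections may converge only weakly. Bauschke and Tung [10] recently simplified Hundal's example, and the same failure has now been proved for FISTA [11]. The strongly convergent methods that we know for general problems refer back to a fixed point or a contraction, as those of Halpern [12] and of Solodov and Svaiter [13] do. Halpern's method can be written in momentum form [14, 15], but then it has a correction term containing an earlier operator value, which (3) does not allow.

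We show that the answer is nevertheless positive, and we identify the signs that it requires.

1. **Negative inertia suffices.** For every consistent problem (1), explicit parameters with $\theta_n$ alternating in sign, $\gamma_n\ge0$ and $\lambda_n$ constant make the whole sequence (3) converge strongly. The norm of $A$ is not used, and $\|F_\lambda\|=O(1/n)$ at the evaluation points (Theorem 5 and Corollary 6).
2. **Negative steps suffice for a smooth single inclusion, if $\lambda_n$ may vary.** Smoothness is defined in (4). One predetermined sequence $(\gamma_n,\lambda_n)$, with $\lambda_n$ in an arbitrarily short interval, makes $x_{n+1}=x_n-\gamma_nJ^M_{\lambda_n}(x_n)$ converge strongly for every smooth $M$ with a zero (Theorem 8). This iteration stores no vector other than $x_n$.
3. **The other sign patterns fail.** If $\theta_n\ge0$, one split feasibility problem defeats all real step sizes and all Yosida parameters. One smooth inclusion defeats all real steps with a given fixed $\lambda$, and all nonnegative steps with a given bound on $\lambda_n$ (Theorem 10).

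Several ingredients come from earlier work. The potential in Theorem 5 and the halving of the step size follow the analysis of Halpern's method by Diakonikolas [16]. Anchors that move along operator values were studied by Alcala et al. [17]. Negative momentum [18] and negative step sizes [19] have been used to stabilize gradient methods for games. Theorem 8 follows the Tikhonov path, whose differential equation is of the regularized Newton type studied by Attouch and Svaiter [20]. The idea of chaining planar convex functions in a counterexample is Baillon's [7].

Section 2 collects the facts that we need. Section 3 describes the two algorithms, and Section 4 contains the main results. The example behind the negative results is constructed in Section 5.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $P_C$ for the projection onto a nonempty closed convex set $C$, $d_C$ for the distance to it, and $N_C$ for its normal cone operator. A mapping $F:H\to H$ is $\kappa$-cocoercive ($\kappa$-inverse strongly monotone), with $\kappa>0$, if

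$$\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2\qquad\text{for all }x,y\in H.$$

Such a mapping is maximal monotone and $(1/\kappa)$-Lipschitz.

We call a maximal monotone operator $M$ *smooth* if, for each $\lambda>0$, the mapping $F=J^M_\lambda$ is Fréchet differentiable and

$$\|F'(x)-F'(y)\|\le C(1+\|x\|+\|y\|)^{q}\|x-y\|^{\alpha}\qquad\text{for all }x,y\in H, \tag{4}$$

for some $C,q\ge0$ and $\alpha\in(0,1]$. These constants may depend on $M$ and $\lambda$.

**Lemma 1** (see [21, Chapters 20 and 23]). *Let $M$ be maximal monotone and $Z=M^{-1}(0)$.*

*(i) $R^M_\lambda$ is nonexpansive, and $J^M_\lambda$ is $\lambda$-cocoercive with zero set $Z$.*

*(ii) $\zeta=J^M_\lambda(x)$ if and only if $\zeta\in M(x-\lambda\zeta)$. Consequently, $(I+sJ^M_\lambda)^{-1}=I-sJ^M_{\lambda+s}$ for $s>0$.*

*(iii) $Z$ is closed and convex. If $\zeta_k\in M(v_k)$, $\zeta_k\to0$ and $v_k\rightharpoonup v$, then $v\in Z$.*

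*(iv) If $Z\ne\emptyset$, then $R^M_t(y)\to P_Z(y)$ strongly as $t\to\infty$, for every $y$.*

**Lemma 2** (see [22]). *Suppose that $s_k\ge0$ and $s_{k+1}\le(1-\beta_k)s_k+\beta_kr_k$, where $\beta_k\in(0,1)$, $\sum\beta_k=\infty$ and $\limsup r_k\le0$. Then $s_k\to0$.*

## 3. Unanchored Yosida Approximation Iterative Methods

**Algorithm 1** (alternating inertia). Fix $\lambda>0$, put $F=F_\lambda$, and choose $x_0$ and $\tau>0$. For $k\ge0$, let

$$m_k=(\lfloor k/2\rfloor+2)^{1/4},\qquad c_k=1+(-1)^km_k.$$

Run (3) with $\lambda_n=\lambda$, $\theta_0=0$, and

$$\theta_{2k}=-\frac{c_{k-1}(k+c_k)}{c_k(k+1)}\ \ (k\ge1),\qquad \theta_{2k+1}=-\frac{k}{k+c_k},\qquad \gamma_{2k}=0,\qquad \gamma_{2k+1}=\tau. \tag{5}$$

At each odd step $n\ge3$, check that

$$\langle Fw_n-Fw_{n-2},\,w_n-w_{n-2}\rangle\ge\tau\|Fw_n-Fw_{n-2}\|^2. \tag{6}$$

If (6) fails, use $\gamma_n=0$ instead, halve $\tau$, and restart the list (5) with $x_{n+1}$ as the starting point.

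The numbers $c_k$ are nonzero and alternate in sign, and $k+c_k>0$. Thus (5) is well defined, $\theta_{2k}\to1$ and $\theta_{2k+1}\to-1$. Since the list begins with $\theta_0=0$, a run with restarts is still of the form (3). The algorithm makes sense for any cocoercive mapping $F$.

**Algorithm 2** (alternating steps, no inertia). Fix $\lambda>0$ and $\delta\in(0,1)$, and start from $x=x_0$. In stage $k=1,2,\dots$, put

$$\nu=\nu_k=\lceil 2k(k+1)/\delta\rceil,\qquad h=1/\lceil\exp(7^{\nu})\rceil,\qquad s_i=i\delta/\nu\quad(1\le i\le\nu),$$

and

$$b_i(t)=\frac{s_i}{t}\prod_{j\ne i}\frac{1-s_j/t}{1-s_j/s_i}.$$

For each $t=k,\,k+h,\dots,k+1-h$ in turn, perform one *sweep*. A sweep consists of the updates

$$u=x+\big(s_i-hb_i(t)\big)J^M_\lambda(x),\qquad x\leftarrow u-s_iJ^M_{\lambda+s_i}(u),\qquad i=1,\dots,\nu. \tag{7}$$

The sequence $\{x_n\}$ lists all the points $x$ and $u$ in the order in which they are produced.

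Each pair (7) has the form (2) with $A=I$ and $M_1=M_2=M$. The Yosida parameters lie in $[\lambda,\lambda+\delta]$. Lemma 7 below gives $h|b_i(t)|\le6^\nu e^{-7^\nu}<4/\nu^2\le s_i$. Hence the step sizes alternate in sign and have modulus less than $2\delta$.

## 4. Main Results

We begin with two lemmas for Algorithm 1.

**Lemma 3.** *The mapping $F_\lambda$ is $\lambda/(1+\|A\|^2)$-cocoercive. If $z\in\Delta$, then $F_\lambda^{-1}(0)=\Delta$ and*

$$\lambda\|J^{M_1}_\lambda x\|^2+\lambda\|J^{M_2}_\lambda Ax\|^2\le\langle F_\lambda x,x-z\rangle\qquad\text{for all }x\in H_1. \tag{8}$$

*Proof.* Put $d_1=J^{M_1}_\lambda x-J^{M_1}_\lambda y$ and $d_2=J^{M_2}_\lambda Ax-J^{M_2}_\lambda Ay$. By Lemma 1(i) and the Cauchy–Schwarz inequality,

$$\langle F_\lambda x-F_\lambda y,x-y\rangle\ge\lambda(\|d_1\|^2+\|d_2\|^2)\ge\frac{\lambda}{1+\|A\|^2}\|d_1+A^*d_2\|^2.$$

Taking $y=z$ gives (8), which shows that every zero of $F_\lambda$ lies in $\Delta$. The reverse inclusion follows from Lemma 1(i). □

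**Lemma 4.** *In a run of Algorithm 1 without restarts, put*

$$v_k=w_{2k+1},\qquad g_k=\tau F(v_k),\qquad a_0=x_0,\qquad a_{k+1}=a_k+(c_k-1)g_k.$$

*Then, for all $k\ge0$,*

$$(k+2)v_{k+1}=a_{k+1}+(k+1)(v_k-g_k), \tag{9}$$

$$x_{2k+1}=v_k+\frac{a_k-v_k}{c_k},\qquad x_{2k+2}=v_k-g_k. \tag{10}$$

*Proof.* The second identity in (10) is the definition of $x_{2k+2}$. The first holds for $k=0$, since $x_1=v_0=a_0$. Assume it for $k-1$ and put $D=a_k-x_{2k}$. Then

$$c_{k-1}(x_{2k-1}-x_{2k})=a_{k-1}-v_{k-1}+c_{k-1}g_{k-1}=D.$$

By (5),

$$x_{2k+1}-x_{2k}=\frac{k+c_k}{c_k(k+1)}D,\qquad v_k-x_{2k}=(1+\theta_{2k+1})(x_{2k+1}-x_{2k})=\frac{D}{k+1}.$$

The last identity is (9) for $k-1$. Subtracting the two identities gives $x_{2k+1}-v_k=kD/(c_k(k+1))=(a_k-v_k)/c_k$. □

Thus $\{v_k\}$ is a Halpern sequence whose anchor $a_k$ is encoded in the difference of two consecutive iterates. The choice $c_k\equiv1$ would keep the anchor fixed, but every odd iterate would then return to $x_0$. To make the whole sequence converge, we take $|c_k|\to\infty$, and this moves the anchor at every step. We must show that the alternating signs cancel this motion.

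**Theorem 5.** *Let $F:H\to H$ be cocoercive, with $Z=F^{-1}(0)\ne\emptyset$. For all $x_0$ and $\tau>0$, Algorithm 1 restarts finitely often, and $\{x_n\}$ and $\{w_n\}$ converge strongly to the same point of $Z$. Counting from the last restart, $\|F(w_{2k+1})\|=O(1/k)$.*

*If $F$ is $\tau$-cocoercive, there is no restart, and for an absolute constant $C$,*

$$\|F(w_{2k+1})\|\le\frac{C\,d_Z(x_0)}{\tau(k+1)}. \tag{11}$$

*Proof.* Test (6) cannot fail once $\tau$ is at most a cocoercivity constant of $F$. We may therefore count from the last restart and use Lemma 4. Put $e_k=g_{k+1}-g_k$ and $d_k=v_{k+1}-v_k$. By (6), $\langle e_k,d_k\rangle\ge\|e_k\|^2$. Define

$$E_k=\tfrac12k(k+1)\|g_k\|^2+(k+1)\langle g_k,v_k-a_k\rangle.$$

Identity (9) can be written in two ways:

$$(k+1)d_k=a_{k+1}-v_{k+1}-(k+1)g_k,\qquad (k+2)d_k=a_{k+1}-v_k-(k+1)g_k.$$

Take the inner product of the first with $(k+2)g_{k+1}$ and of the second with $(k+1)g_k$, and subtract. Using $2\langle g_{k+1},g_k\rangle=\|g_{k+1}\|^2+\|g_k\|^2-\|e_k\|^2$, we get

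$$(k+1)(k+2)\Big(\langle e_k,d_k\rangle-\tfrac12\|e_k\|^2\Big)=E_k-E_{k+1}-(k+1)\langle g_k,a_{k+1}-a_k\rangle.$$

Hence

$$E_{k+1}+\tfrac12(k+1)^2\|e_k\|^2\le E_k-(-1)^k(k+1)m_k\|g_k\|^2. \tag{12}$$

Fix an even $k_0\ge2$ such that

$$\eta:=\Big(\sum_{j\ge k_0}\frac{m_j^2}{(j+1)^2}\Big)^{1/2}\le\frac1{16}.$$

Fix $z_0\in Z$ and $K\ge k_0$. For $k_0\le k\le K$, put

$$P=\max_{k_0\le j\le K}(j+1)\|g_j\|,\qquad S_k=\sum_{k_0\le j<k}(j+1)^2\|e_j\|^2.$$

By the Cauchy–Schwarz inequality, $\sum_{k_0\le j<k}m_j\|e_j\|\le\eta\sqrt{S_k}$.

We sum (12) over $k_0\le j<k$ and group the last terms in pairs $(j,j+1)$ with $j$ even. Since $m_j=m_{j+1}$, such a pair contributes

$$m_j\big[(j+1)\langle e_j,g_j+g_{j+1}\rangle+\|g_{j+1}\|^2\big]\le2Pm_j\|e_j\|+\frac{m_j^2}{(j+1)^2}P^2.$$

An unpaired last term has even index and is nonpositive. Therefore

$$E_k+\tfrac12S_k\le E_{k_0}+2\eta P\sqrt{S_k}+\eta^2P^2. \tag{13}$$

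For even $j$, we also have $a_{j+2}-a_j=-m_je_j$ and $\|a_{j+1}-a_j\|=m_j\|g_j\|$. Thus

$$\|a_k-a_{k_0}\|\le\eta\sqrt{S_k}+\eta P. \tag{14}$$

Monotonicity gives $\langle g_k,v_k-z_0\rangle\ge0$, so

$$E_k\ge\tfrac14(k+1)^2\|g_k\|^2-P\|a_k-z_0\|.$$

Combine this with (13) and (14). Since $3\eta P\sqrt{S_k}\le\frac14S_k+9\eta^2P^2$ and $\eta+10\eta^2\le\frac18$, we obtain

$$\tfrac14(k+1)^2\|g_k\|^2+\tfrac14S_k\le E_{k_0}+P\|a_{k_0}-z_0\|+\tfrac18P^2. \tag{15}$$

Choosing $k$ at which $P$ is attained gives

$$\tfrac18P^2\le E_{k_0}+P\|a_{k_0}-z_0\|. \tag{16}$$

So $P$ is bounded independently of $K$, that is, $\|g_k\|=O(1/k)$. By (15), the sums $S_k$ are bounded too.

If $F$ is $\tau$-cocoercive, then $\|g_k\|\le\|v_k-z_0\|$. The recursions of Lemma 4 then bound $\|g_k\|$, $\|v_k-z_0\|$ and $\|a_k-z_0\|$, for $k\le k_0$, by an absolute multiple of $\|x_0-z_0\|$. Together with (16), this proves (11).

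We return to the general case. Since $\sum m_j\|e_j\|<\infty$ and $m_j\|g_j\|\to0$, the sequence $\{a_k\}$ converges strongly to some point $a$. Put $z=P_Z(a)$ and $\beta_k=1/(k+2)$. Monotonicity gives $\|v_k-g_k-z\|^2\le\|v_k-z\|^2+\|g_k\|^2$. By (9) and convexity,

$$\|v_{k+1}-z\|^2\le(1-\beta_k)\|v_k-z\|^2+\beta_k\|a_{k+1}-z\|^2+\|g_k\|^2.$$

As $\sum\|g_k\|^2<\infty$, the sequence $\{v_k\}$ is bounded. Its weak cluster points lie in $Z$ by Lemma 1(iii). It follows that $\limsup\langle a_{k+1}-z,v_{k+1}-z\rangle\le0$. Applying $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ to (9), we get

$$\|v_{k+1}-z\|^2\le(1-\beta_k)\|v_k-z\|^2+\beta_k\big[(k+2)\|g_k\|^2+2\langle a_{k+1}-z,v_{k+1}-z\rangle\big].$$

Lemma 2 yields $v_k\to z$. Since $|c_k|\to\infty$, (10) gives $x_n\to z$. Finally, $w_{2k}=x_{2k+1}$, so $w_n\to z$. □

The order $1/k$ in (11) is optimal among deterministic methods for cocoercive equations [23]. Theorem 5 also applies to $F=(I-T)/2$ for any nonexpansive $T:H\to H$ with a fixed point, in which case (3) is the inertial Mann iteration. For problem (1), Lemma 3 gives the following.

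**Corollary 6.** *Let $\Delta\ne\emptyset$. For all $\lambda,\tau>0$ and $x_0\in H_1$, Algorithm 1 converges strongly to a solution of $\mathrm{S_pMVIP}$. At the points $v_k=w_{2k+1}$, counted from the last restart,*

$$\|F_\lambda(v_k)\|=O(1/k),\qquad \|J^{M_1}_\lambda v_k\|^2+\|J^{M_2}_\lambda Av_k\|^2=o(1/k).$$

We turn to Algorithm 2, which has no second vector in which to keep an anchor. However, a point $x=(I+tF)^{-1}y$ of the Tikhonov path determines its own anchor, namely $y=x+tF(x)$. The path has velocity $-(I+tF'(x))^{-1}F(x)$. A pair (7) produces this direction with a small number $s_i$ in place of $t$. The next lemma extrapolates from the $s_i$ to $t$.

**Lemma 7.** *In stage $k$, let $t\in[k,k+1]$. Then $\sum_i|b_i(t)|\le6^\nu$, and every bounded monotone linear operator $K$ satisfies*

$$\Big\|I-(I+tK)\sum_{i=1}^{\nu}b_i(t)(I+s_iK)^{-1}\Big\|\le e^{-k}. \tag{17}$$

*Proof.* Since $0<s_j<t$, we have $|b_i(t)|\le i^{\nu-1}/((i-1)!\,(\nu-i)!)$. Hence

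$$\sum_i|b_i(t)|\le\frac{(2\nu)^{\nu-1}}{(\nu-1)!}\le(2e)^\nu\le6^\nu.$$

Next, we have the identity

$$(1+t\zeta)\sum_ib_i(t)\prod_{j\ne i}(1+s_j\zeta)=\prod_j(1+s_j\zeta)-\prod_j(1-s_j/t).$$

Indeed, both sides are polynomials of degree at most $\nu$, and they agree at the $\nu+1$ points $-1/t,-1/s_1,\dots,-1/s_\nu$. The operator in (17) therefore equals $\prod_j(1-s_j/t)(I+s_jK)^{-1}$. Its norm is at most $\exp(-\sum_js_j/t)$, and $\sum_js_j\ge\delta\nu/2\ge k(k+1)$. □

**Theorem 8.** *Let $\lambda>0$ and $\delta\in(0,1)$. For every smooth maximal monotone operator $M$ with a zero and every $x_0$, the whole sequence generated by Algorithm 2 converges strongly to a zero of $M$.*

*Proof.* Put $F=J^M_\lambda$ and $Z=M^{-1}(0)$, and fix $z_0\in Z$. Below, $C$ denotes constants that may depend on $M,\lambda,\delta,x_0,z_0$, but not on the stage or the sweep.

Consider a sweep in stage $k$. Write $b_i=b_i(t)$, and let $x^0,\dots,x^\nu$ be the successive values of $x$. By Lemma 1(ii), the pair (7) is equivalent to

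$$x^i+s_iF(x^i)=x^{i-1}+s_iF(x^{i-1})-hb_iF(x^{i-1}). \tag{18}$$

Since $(I+s_iF)^{-1}$ is nonexpansive,

$$\|x^i-x^{i-1}\|\le h|b_i|\,\|F(x^{i-1})\|\le\lambda^{-1}h|b_i|\,\|x^{i-1}-z_0\|.$$

The integers $\nu_k$ are strictly increasing. By Lemma 7, the numbers $h|b_i|$ therefore add up to at most $2\cdot6^{\nu}$ over the first $k$ stages. This gives the rough bounds

$$1+\|x^i\|+\|F(x^i)\|\le\exp(C6^\nu),\qquad \|x^i-x^0\|\le h\exp(C6^\nu). \tag{19}$$

Let $\mathcal E$ stand for any vector of norm at most $h^{1+\alpha}\exp(C6^\nu)$, where $\alpha$ is the exponent in (4). This notation absorbs factors such as $t$, $\nu$ and $6^\nu$. The operator $K=F'(x^0)$ is monotone and $\|K\|\le1/\lambda$. By (4) and (19),

$$F(x^i)=F(x^0)+K(x^i-x^0)+\mathcal E.$$

Substituting in (18) and using $h^2\le h^{1+\alpha}$, we get $(I+s_iK)(x^i-x^{i-1})=-hb_iF(x^0)+\mathcal E$. Hence

$$x^\nu-x^0=-h\sum_ib_i(I+s_iK)^{-1}F(x^0)+\mathcal E. \tag{20}$$

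Attach to this sweep the point $y=x^0+tF(x^0)$. The point attached to the next sweep is $y'=x^\nu+(t+h)F(x^\nu)$, and

$$y'-y=(I+tK)(x^\nu-x^0)+hF(x^0)+\mathcal E.$$

Since $\langle F(x^0),x^0-z_0\rangle\ge0$ and $t\ge1$, we have $\|F(x^0)\|\le\|y-z_0\|$. So (17) and (20) give

$$\|y'-y\|\le he^{-k}\|y-z_0\|+h^{1+\alpha}\exp(C6^\nu). \tag{21}$$

Stage $k$ has $1/h$ sweeps. Over all sweeps, the coefficients $he^{-k}$ thus have a finite sum. The last terms in (21) have sum at most $\sum_k\exp(C6^{\nu_k}-\alpha7^{\nu_k})<\infty$. By the discrete Gronwall inequality, the points $y$ are bounded. By (21), their increments are then absolutely summable, so they converge strongly to some $y_\infty$.

Now $x^0=(I+tF)^{-1}y$, and therefore $\|x^0-(I+tF)^{-1}y_\infty\|\le\|y-y_\infty\|$. By Lemma 1(iv), applied to $F$, the first points of the sweeps converge strongly to $z=P_Z(y_\infty)$. By (19), so do all the points $x^i$. Finally, each point $u$ in (7) lies within $2\delta\|F(x)\|$ of the preceding $x$, and $F(x)\to F(z)=0$. □

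The negative results rest on a convex function that does not decrease along the lines of a gradient field, in either direction. For $x\in\ell^2$, let $x^+$ be its coordinatewise positive part. The set $\{x:x^+\ne0\}$ is open and dense.

**Lemma 9.** *There are convex functions $f,\psi:\ell^2\to[0,\infty)$ such that:*

*(i) $f$ is $C^\infty$, its derivatives of each order $j\ge2$ are bounded, and $\|f''\|\le1/2$;*

*(ii) $\sqrt f$ is convex, and $f(x)=0$ if and only if $x=0$;*

*(iii) $\frac12\|x^+\|\le\psi(x)\le\|x\|$ for all $x$;*

*(iv) $\psi(x+s\nabla f(x))\ge\psi(x)$ for all $x$ and all $s\in\mathbb R$.*

The lemma is proved in Section 5.

**Theorem 10.** *There is a closed convex set $Q\subset\ell^2\times\mathbb R$ and, for each $\Lambda>0$, a smooth subdifferential operator $M$ on $\ell^2$ with the following property. In each case below, $0$ is the only solution, and every sequence (3) with $\theta_n\ge0$ satisfies $\|x_n\|\ge\frac12\|x_0^+\|$ for all $n$.*

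*(i) Problem (1) with $M_1=0$, $M_2=N_Q$ and $Ax=(x,0)$, with arbitrary $\gamma_n\in\mathbb R$ and $\lambda_n>0$.*

*(ii) The inclusion $0\in M(x)$, with arbitrary $\gamma_n\in\mathbb R$ and with $\lambda_n=\Lambda$.*

*(iii) The inclusion $0\in M(x)$, with arbitrary $\gamma_n\ge0$ and $\lambda_n\in(0,\Lambda]$.*

*Proof.* Take $f,\psi$ from Lemma 9 and put

$$g(y)=\sup_x\big\{f(x)-\tfrac12\|x-y\|^2\big\}.$$

The expression in braces is strongly concave in $x$, and it is maximal when $y=x-\nabla f(x)$. Hence

$$f(x)=\min_y\big\{g(y)+\tfrac12\|x-y\|^2\big\},\quad\text{with the minimum at }y=x-\nabla f(x). \tag{22}$$

The convex function $\sqrt{2f}$ is the supremum of its continuous affine minorants $l$. Since $f(x)\le\|x\|^2/4$, each of them has $\|\nabla l\|^2\le1/2$. Thus $f=\sup_l\sup_{s\ge0}(sl-s^2/2)$. Maximizing first over $x$ and then over $s$ gives

$$\sqrt{2g(y)}=\sup_l\frac{\max\{l(y),0\}}{\sqrt{1-\|\nabla l\|^2}}.$$

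So $\sqrt{2g}$ and $g$ are convex and lower semicontinuous.

Let $Q$ be the epigraph of $\sqrt{2g}$. By (22), $f(x)=\frac12d_Q(Ax)^2$. In case (i), the only solution is therefore $0$, and

$$F_\lambda=\lambda^{-1}A^*(I-P_Q)A=\lambda^{-1}\nabla f.$$

Let $M=\Lambda^{-1}\partial g$. By (22), $J^M_\Lambda=\Lambda^{-1}\nabla f$, so $0$ is the only zero of $M$. By Lemma 1(ii),

$$J^M_\lambda=J^M_\Lambda\circ\big(I+(\lambda-\Lambda)J^M_\Lambda\big)^{-1}\qquad(\lambda>0).$$

The mapping being inverted has a self-adjoint derivative bounded below by $\frac12I$, and its first two derivatives are bounded. Hence $J^M_\lambda$ has a bounded second derivative, and $M$ is smooth.

We claim that $\psi(x_{n+1})\ge\psi(w_n)$ in all three cases. In cases (i) and (ii), this is Lemma 9(iv). In case (iii), put $\zeta=J^M_{\lambda_n}(w_n)$ and $y=w_n+(\Lambda-\lambda_n)\zeta$, so that $\zeta=J^M_\Lambda(y)$. The convex function $s\mapsto\psi(y-s\zeta)$ is minimal at $0$ and thus nondecreasing for $s\ge0$. Comparing its values at $\Lambda-\lambda_n$ and $\Lambda-\lambda_n+\gamma_n$ proves the claim.

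If $\psi(x_n)\ge\psi(x_{n-1})$ and $\theta_n\ge0$, convexity gives $\psi(w_n)\ge\psi(x_n)$. By induction, $\{\psi(x_n)\}$ is nondecreasing. Therefore $\|x_n\|\ge\psi(x_n)\ge\psi(x_0)\ge\frac12\|x_0^+\|$. □

On problem (i), the iterations in Corollaries 9 and 10 of [4] have the form (3) with $\theta_n=0$. So those corollaries fail, and no other choice of their step sizes can repair them.

To combine the results, let $\Theta$ be one of $\{0\}$, $[0,\infty)$ and $\mathbb R$. Let $\Gamma$ be $[0,\infty)$ or $\mathbb R$, and let $\mathcal L\subset(0,\infty)$ be a compact interval, possibly a point. We say that $(\Theta,\Gamma,\mathcal L)$ *suffices* for a class of problems if, for every solvable problem in the class and every $x_0$, some parameters $\theta_n\in\Theta$, $\gamma_n\in\Gamma$, $\lambda_n\in\mathcal L$ make (3) converge strongly to a solution.

**Corollary 11.** *(a) The triple $(\Theta,\Gamma,\mathcal L)$ suffices for the class of all problems (1) if and only if $\Theta=\mathbb R$.*

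*(b) It suffices for the class of smooth single inclusions if and only if either $\Theta=\mathbb R$, or $\Gamma=\mathbb R$ and $\mathcal L$ has positive length. In that case, one predetermined parameter sequence works for all solvable problems of the class and all starting points.*

*Proof.* Part (a) follows from Corollary 6 and Theorem 10(i). In part (b), sufficiency follows from Theorem 5 with $F=J^M_\lambda$ and $\tau=\lambda$, or from Theorem 8 with $[\lambda,\lambda+\delta]\subset\mathcal L$. Necessity follows from Theorem 10(ii) and (iii) with $\Lambda=\max\mathcal L$. □

## 5. The Example

In this section, we prove Lemma 9. We write $x(k)$ for the coordinates of $x\in\ell^2$ and $\mathbf e_k$ for the unit vectors, $k\ge1$.

*Step 1. Two planar convex functions with orthogonal gradients.* Let $0<\varepsilon\le\pi/8$. Choose a $C^\infty$ function $\omega:[0,\pi]\to[0,\pi/2]$ with $0\le\omega'\le1$, which equals $0$ on $[0,\varepsilon]$ and $\pi/2$ on $[\pi/2+2\varepsilon,\pi]$. On the half-plane $a\ge0$, write $(a,b)=r(\sin\vartheta,\cos\vartheta)$. We call $\varepsilon\le\vartheta\le\pi/2+2\varepsilon$ the *middle sector*.

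The function $\sigma(\vartheta)=\vartheta-\omega(\vartheta)$ is nondecreasing from $0$ to $\pi/2$, and it lies in $[\varepsilon,2\varepsilon]$ on the middle sector. Define

$$p(\vartheta)=\exp\Big(-\int_0^\vartheta\omega'\tan\sigma\Big),\qquad q(\vartheta)=\exp\Big(-\int_\vartheta^\pi\omega'\cot\sigma\Big),$$

$$\Psi(a,b)=rp\cos\sigma,\qquad \Phi(a,b)=rq\sin\sigma.$$

We have $(p\cos\sigma)'=-p\sin\sigma$ and $(q\sin\sigma)'=q\cos\sigma$. Hence

$$\nabla\Psi=p\,(\sin\omega,\cos\omega),\qquad \nabla\Phi=q\,(\cos\omega,-\sin\omega). \tag{23}$$

The Hessian of a function $rU(\vartheta)$ has eigenvalues $0$ and $(U+U'')/r$. Here $U+U''$ equals $p\omega'/\cos\sigma$ for $\Psi$ and $q\omega'/\sin\sigma$ for $\Phi$. So both functions are convex, and by (23) both are nondecreasing in $a$.

For $\vartheta\le\varepsilon$, we have $\Psi=b$ and $\Phi=q(0)a$. For $\vartheta\ge\pi/2+2\varepsilon$, we have $\Psi=p(\pi)a$ and $\Phi=-b$. Put

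$$\rho=\cos(2\varepsilon)\exp\big(-\tfrac\pi2\tan2\varepsilon\big),\qquad \kappa=q(0)\sin\varepsilon.$$

Then

$$\rho\sqrt{a^2+(b^+)^2}\le\Psi\le r,\qquad 0\le\Phi\le r,\qquad \Phi\ge\kappa r\ \text{ if }\vartheta\ge\varepsilon. \tag{24}$$

Moreover, $\Phi$ vanishes only when $a=0$ and $b\ge0$.

We also need a smoothed maximum. Let $\varrho$ be a $C^\infty$ probability density with compact support in $(1,2)$, and put

$$N(a,b)=\int\max\{a,b/s\}\,\varrho(s)\,ds\qquad(a,b\ge0).$$

This function is convex, positively homogeneous, nondecreasing in each variable, and $C^\infty$ away from the origin. It satisfies $N\ge b/2$. It equals $a$ when $b\le a$, and it is a constant multiple of $b$ when $b\ge2a$. Its middle sector is $a\le b\le2a$.

*Step 2. Nesting.* Choose $\varepsilon_k$ so small that the corresponding constants satisfy $\prod_{k\ge1}\rho_k\ge1/2$. Let $\Psi_k,\Phi_k,\kappa_k$ be the objects of Step 1 for $\varepsilon_k$. Put $\mu_1=1$ and $\mu_k=\frac12\mu_{k-1}\kappa_{k-1}\sin\varepsilon_k$. Starting from $\psi_0=h_0=0$, define

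$$\psi_k=\Psi_k(\psi_{k-1},x(k)),\qquad \varphi_k=\Phi_k(\psi_{k-1},x(k)),\qquad h_k=N(h_{k-1},\mu_k\varphi_k).$$

These are nonnegative, convex, positively homogeneous functions of $x(1),\dots,x(k)$. In particular, they are Lipschitz.

By (24), $\psi_k(x)\le\|x\|$, and $\psi_k(x)/\prod_{j\le k}\rho_j$ is nondecreasing in $k$. This quotient is at least $(\sum_{j\le k}x^+(j)^2)^{1/2}$. Hence $\psi=\lim\psi_k$ exists, is convex, and satisfies Lemma 9(iii).

*Step 3. The function $f$.* We claim that each function $u$ among $\psi_k,\varphi_k,h_k$ is $C^\infty$ on $\{u>0\}$ and satisfies there

$$\|D^ju\|\le C_{j,k}\,u^{1-j}\qquad(j\ge1). \tag{25}$$

We argue by induction on $k$. Outside its middle sector, each of $\Psi_k,\Phi_k,N$ is locally a constant multiple of one argument, and the claim is inherited from that argument. On the middle sector, its value is comparable to the radius $r$, and its derivatives of order $j$ are $O(r^{1-j})$. Its nonlinear arguments, namely $\psi_{k-1}$, or $h_{k-1}$ and $\mu_k\varphi_k$, are also comparable to $r$ there. The chain rule now gives (25).

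Let $\chi$ be a convex $C^\infty$ function that vanishes exactly on $(-\infty,0]$ and is affine on $[1,\infty)$. Put $f_k=\chi(h_k)^2$. By (25), on $\{h_k>0\}$,

$$\|D^jf_k\|\le C_{j,k}\sum_{i=1}^j|(\chi^2)^{(i)}(h_k)|\,h_k^{\,i-j}.$$

The right side tends to zero faster than any power of $h_k$ as $h_k\to0$, and it is bounded when $j\ge2$. Since $h_k$ is Lipschitz, $f_k$ is $C^\infty$ everywhere, with bounded derivatives of each order $j\ge2$. Also, $f_k$ and $\nabla f_k$ vanish at $0$.

Choose $t_k>0$ with $t_k\sup\|D^jf_k\|\le2^{-k}$ for $2\le j\le k+1$, and put

$$f=\tfrac12\sum_{k\ge1}t_k\,\chi(h_k)^2.$$

Then Lemma 9(i) holds. The function $\sqrt{2f}$ is a weighted $\ell^2$ norm of nonnegative convex functions, so it is convex. If $f(x)=0$, then every $h_k(x)$, and hence every $\varphi_k(x)$, is zero. This forces $\psi_{k-1}(x)=0$ and $x(k)\ge0$ for all $k$, so that $x(k)=\psi_k(x)=0$. This proves Lemma 9(ii).

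*Step 4. Orthogonality.* Fix $x$. Put $\xi_k=\nabla\psi_k(x)$ if $\psi_k(x)>0$, and $\xi_k=0$ otherwise. In both cases, $\xi_k$ is a subgradient of $\psi_k$ at $x$. When $(\psi_{k-1}(x),x(k))\ne(0,0)$, let $\vartheta_k$ be its angle, and let $p_k,q_k,\omega_k$ be the values at $\vartheta_k$ of the functions of Step 1. By (23),

$$\xi_k=p_k(\sin\omega_k\,\xi_{k-1}+\cos\omega_k\,\mathbf e_k),\qquad \nabla\varphi_k=q_k(\cos\omega_k\,\xi_{k-1}-\sin\omega_k\,\mathbf e_k), \tag{26}$$

when $\psi_k>0$ and $\varphi_k>0$, respectively. It follows that $\|\xi_k\|\le1$. It also follows that, for $m\ge k$, the projection of $\xi_m$ onto the first $k$ coordinates is a multiple of $\xi_k$.

We claim that

$$\langle\nabla h_k(x),\xi_m\rangle=0\qquad\text{whenever }h_k(x)>0\text{ and }m\ge k. \tag{27}$$

By the preceding remark, it is enough to treat $m=k$. We use induction on $k$. The vector $\nabla h_k$ is a combination of $\nabla h_{k-1}$, which occurs only if $h_{k-1}>0$, and $\nabla\varphi_k$, which occurs only if

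$$\mu_k\varphi_k>h_{k-1}. \tag{28}$$

The first vector is orthogonal to $\xi_k$ by induction. For the second, we may assume (28) and $\psi_k>0$. Then (26) gives

$$\langle\nabla\varphi_k,\xi_k\rangle=p_kq_k\sin\omega_k\cos\omega_k\,(\|\xi_{k-1}\|^2-1).$$

This vanishes outside the middle sector. In the middle sector, $\psi_{k-1}\ge\varphi_k\sin\varepsilon_k>0$, so $k\ge2$. If we had $\vartheta_{k-1}\ge\varepsilon_{k-1}$, then (24) would give

$$h_{k-1}\ge\tfrac12\mu_{k-1}\varphi_{k-1}\ge\tfrac12\mu_{k-1}\kappa_{k-1}\psi_{k-1}\ge\mu_k\varphi_k,$$

contrary to (28). Hence $\vartheta_{k-1}<\varepsilon_{k-1}$. Then $\xi_{k-1}=\mathbf e_{k-1}$, and the inner product vanishes again. This proves (27).

Let $\xi$ be a weak cluster point of $\{\xi_m\}$. Passing to the limit in the subgradient inequalities shows that $\xi\in\partial\psi(x)$. By (27), $\xi$ is orthogonal to every $\nabla f_k(x)$, and hence to $\nabla f(x)$. Therefore, for every real $s$,

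$$\psi(x+s\nabla f(x))\ge\psi(x)+s\langle\xi,\nabla f(x)\rangle=\psi(x).$$

This is Lemma 9(iv). □

## 6. Conclusions

The plain inertial Yosida iteration can be made to converge strongly for all consistent split monotone variational inclusion problems exactly when its inertial parameters are allowed both signs. Algorithm 1 achieves this without the operator norm and with the residual order of Halpern's method. For smooth single inclusions, negative steps and a varying Yosida parameter replace the inertia altogether.

Algorithm 2 establishes a possibility and is far too slow for computation. We do not know whether a fast schedule exists. We also do not know whether Theorem 8 remains true without smoothness. This is the only case of Corollary 11(b) that is left open for general maximal monotone operators.
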